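\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[hidelinks]{hyperref}
\def\h{\bm{h}}
\def\bgamma{\bm{\gamma}}
\def\blambda{\bm{\lambda}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\H{\mathcal{H}}
\def\C{\mathcal{C}}
\def\M{\mathcal{M}}
\def\T{\mathcal{T}}
\def\Ex{\mathsf{E}}
\def\emp{{\sf emp}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\logit}{\operatorname{logit}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\allowdisplaybreaks

\begin{document}

\title{The Exact Error Exponent of Test-Time Collaborative Classification with Dependent Views}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independently trained agents can classify a common object by averaging their scores over a network. Their views of the object are usually dependent, and this limits what averaging can achieve. Hu, Kayaalp, and Sayed recently proved a Hoeffding-type error bound for this scheme, assuming that the views satisfy approximate tensorization of entropy with a coefficient $\tau$. We determine the best exponent that this assumption allows. It has the form of Sanov's exponent, with relative entropy replaced by a discounted relative entropy that we define through an optimal control problem. The resulting bound holds for every network size. Its exponent is never smaller than the earlier one and can be larger by an unbounded factor. For every $\tau\geq1$, arbitrary bounded scores, and arbitrary fusion weights, we construct dependent views that attain it in large networks. For finite feature spaces, we also identify the minimax exponent over all decision rules, including centralized ones, and show that averaging suitable local scores achieves it. The upper bound extends to finite-round and finite-precision communication.
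\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ollaboration} among classifiers need not involve joint training. In the framework of Hu, Kayaalp, and Sayed~\cite{source}, each of $K$ agents learns a score function from its own data. At test time, the agents observe different views of one object, run the DeGroot recursion~\cite{degroot} on their scores, and report the sign of the result.

Views of one object generally remain dependent when its label is known. The analysis in~\cite{source} allows for this through approximate tensorization of entropy (ATE) with a coefficient $\tau\geq1$. Suppose that the learned scores are bounded by $\beta$ and that the aggregate score has expected margin greater than $\delta$ under both classes. The main guarantee~\cite[Theorem~1]{source} then bounds the error probability by
\begin{equation}\label{eq:old}
\exp\Bigl\{-\frac{\delta^2}{2\tau\beta^2\sum_k\pi_k^2}\Bigr\},
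\end{equation}
where $\pi$ is the Perron vector of the network. For independent views, the classical theorems of Cram\'er, Sanov, and Chernoff give exact exponents. Under ATE, the bound~\eqref{eq:old} leaves three questions open.
\begin{itemize}
\item[(i)] \textit{How do the score distributions determine the error?} The bound uses only their means and their range.
\item[(ii)] \textit{How much can dependence cost?} No matching lower bound accompanies~\eqref{eq:old}. Its form suggests that dependence divides the independent exponent by $\tau$, which turns out to be false.
\item[(iii)] \textit{Is averaging a suitable rule for dependent views?} Their joint log-likelihood ratio is not a sum of local terms, so a nonlinear fusion center might offer a better guarantee.
\end{itemize}

\subsection{Our work}

We answer these questions with one quantity, the \emph{discounted relative entropy} $D_\tau$, which equals the relative entropy $D$ when $\tau=1$. We prove that a law $P$ satisfying ATE obeys
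\begin{equation}\label{eq:sub}
\sum_{k=1}^K D_\tau(\nu_k\|P_k)\leq D(\nu\|P)\qquad\text{for every law }\nu,
\end{equation}
where subscripts denote marginals, and that this inequality is asymptotically attained. This leads to the following contributions.

(i) We replace~\eqref{eq:old} by a non-asymptotic bound that uses the full local score distributions and requires no further assumption (Theorem~\ref{thm:main}). The finite-round and finite-precision guarantees of~\cite{source} are strengthened in the same way (Section~\ref{sec:limited}).

(ii) We prove that the new exponent is the exact worst-case exponent under ATE (Theorem~\ref{thm:opt}). We also find the optimal form of~\eqref{eq:old} for uniform weights when only the margin is known (Corollary~\ref{cor:margin}). For each $\tau>1$, this exponent per agent stays bounded even as the agents become arbitrarily accurate.

(iii) For finite feature spaces, we prove that DeGroot averaging of suitable local scores attains the minimax exponent among all decision rules (Theorem~\ref{thm:minimax}).

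\subsection{Related Literature}

\subsubsection{Inference with learned classifiers}
Networked decision making with trained classifiers was studied for streams of independent observations in~\cite{bordignon,hu}. The single-example problem with dependent views was formulated in~\cite{source}, which is the closest earlier work and the origin of our model. For $\tau=1$, our exponents reduce to those of Chernoff~\cite{chernoff}, Hoeffding~\cite{hoeffding}, and Csisz\'ar~\cite{csiszar}. Our minimax formulation is in the spirit of robust testing~\cite{huber}, with the uncertainty placed on the dependence among the views.

\subsubsection{Concentration under approximate tensorization}
ATE was developed systematically by Caputo, Menz, and Tetali~\cite{cmt}. Combined with the entropy method~\cite{blm}, it yields bounded-difference, two-level, and higher-order concentration inequalities~\cite{gss,ss,roth}. These results cover nonlinear functions. We consider weighted sums and determine their exact worst-case rate, which to our knowledge was not known for any $\tau>1$.

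\subsubsection{Subadditivity of entropy}
Inequalities of the form $\sum_kD(\nu_k\|P_k)\leq C\,D(\nu\|P)$ are dual to Brascamp--Lieb inequalities~\cite{cce} and are discussed alongside ATE in~\cite{cmt}. Anari et al.~\cite{anari} show that a spectral gap implies the variance analogue, and obtain the entropy version when the gap holds under all external fields. Inequality~\eqref{eq:sub} assumes ATE for the single law $P$.

Our proofs draw on several known ideas. Deriving a transport inequality from entropy dissipation along a semigroup is due to Otto and Villani~\cite{ov}, and we use the heat-bath semigroup as in~\cite{cmt}. Conditioning on the error event is the method of Csisz\'ar~\cite{csiszar} and Marton~\cite{marton}. Decompositions into product laws are used to prove functional inequalities in~\cite{bb,ce}. The new elements are the divergence $D_\tau$ and the construction that attains it.

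\textbf{Notation:} Random observations and labels are set in boldface. For a law $m$, we write $m(u)=\int u\,dm$, and $\bar m$ is the mean when $m$ is a law on $\mathbb R$. The norm $\|m-p\|\in[0,2]$ is the total variation norm, and $\Ent_P(G)=P(G\log G)-P(G)\log P(G)$. Logarithms are natural, all spaces are standard Borel, and $\inf\emptyset=\infty$.

\section{Problem Formulation}

The label $\bgamma$ is uniform on $\{+1,-1\}$. Given $\bgamma=\gamma$, the views $\h=(\h_1,\ldots,\h_K)\in\H_1\times\cdots\times\H_K$ have law $P_\gamma$, with marginals $P_{\gamma,k}$.

For a law $P$ on a product space, let $E_k$ denote conditional expectation under $P$ given all coordinates except the $k$th. We say that $P$ satisfies ATE$(\tau)$ if
\begin{equation}\label{eq:ate}
\Ent_P(G)\leq\tau\sum_{k}P\Bigl(G\log\frac{G}{E_kG}\Bigr)
\end{equation}
for all bounded measurable $G\geq0$. Product laws satisfy ATE$(1)$~\cite{blm}. Applying this fact to blocks of coordinates shows that a product of ATE$(\tau)$ laws satisfies ATE$(\tau)$.

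\begin{assump}[\textbf{Dependence among the views}]\label{as:ate}
For each $\gamma$, the law $P_\gamma$ satisfies ATE$(\tau_\gamma)$ with $\tau_\gamma\geq1$.\qed
\end{assump}

\subsection{The Training Phase}

Agent $k$ learns a score $f_k:\H_k\to\mathbb R$ and subtracts its average $\mu_{k,\emp}$ over the local training set. The deployed classifier is $c_k\triangleq f_k-\mu_{k,\emp}$.

\begin{assump}[\textbf{Bounded scores}]\label{as:bd}
There is $\beta>0$ such that $|f_k|\leq\beta$ for all $k$.\qed
\end{assump}

Let $\T$ be the $\sigma$-field of the training phase. We work conditionally on $\T$, so the functions $c_k$ are fixed. Denote by $p_{\gamma,k}$ the law of the \emph{signed score} $\gamma c_k(\h_k)$ under $P_{\gamma,k}$, by $v_{\gamma,k}$ its variance, and by $S_{\gamma,k}$ its support. This support is compact and has diameter at most $2\beta$.

\subsection{The Prediction Phase}

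A testing example $(\h^*,\bgamma^*)$ is drawn independently of $\T$. The agents set $\blambda_{k,0}=c_k(\h_k^*)$ and iterate
\begin{equation}
\blambda_{k,t}=\sum_{\ell=1}^Ka_{\ell k}\blambda_{\ell,t-1}=\sum_{\ell=1}^K[A^t]_{\ell k}\,c_\ell(\h_\ell^*),
\end{equation}
where $A=[a_{\ell k}]$ is a primitive left-stochastic matrix. Every column of $A^t$ converges to the Perron vector $\pi$, whose entries are positive. To treat all communication budgets together, we define for any probability vector $w$
\begin{equation}
\M_w\triangleq\Bigl\{\bgamma^*\sum_kw_kc_k(\h_k^*)\leq0\Bigr\},\qquad
\delta_\gamma(w)\triangleq\sum_kw_k\,\bar p_{\gamma,k},\qquad w_{\max}\triangleq\max_kw_k.
\end{equation}
Under sufficient communication, a wrong decision implies $\M_\pi$. The $\delta$-margin training event of~\cite{source} is $\C_\delta\triangleq\{\min_\gamma\delta_\gamma(\pi)>\delta\}$. In this notation,~\cite[Theorem~1]{source} states that on $\C_\delta$ the probability $\P(\M_\pi|\T)$ is at most~\eqref{eq:old}, with $\tau=\max_\gamma\tau_\gamma$.

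\section{Performance Guarantees}

We first introduce $D_\tau$ and state two propositions that describe what ATE implies about marginals. The classification guarantee and its optimality follow from them. We then turn to limited communication.

\subsection{Discounted Relative Entropy}

Let $m$ and $p$ be laws on a common space. A \emph{control} is a measurable family $(s_t)_{t\geq0}$ of laws on that space. It generates the path
\begin{equation}
m_t=e^{-t}m+\int_0^te^{-(t-r)}s_r\,dr,\qquad\text{that is,}\qquad \dot m_t=s_t-m_t,\quad m_0=m.
\end{equation}
Thus a variable with initial law $m$ is redrawn at unit rate from the current law $s_t$. The control is \emph{admissible} if $\|m_t-p\|\to0$. For $\tau\geq1$, define
\begin{equation}\label{eq:def}
D_\tau(m\|p)\triangleq\inf_{\text{admissible }s}\ \int_0^\infty e^{t/\tau}D(s_t\|m_t)\,dt.
\end{equation}
We call the integral the \emph{cost} of the control.

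\begin{lemma}[\textbf{Basic properties}]\label{lem:basic}
The function $D_\tau$ is jointly convex, and it does not increase when a Markov kernel is applied to both arguments. Moreover, $D_1=D$ and
\begin{equation}\label{eq:sandwich}
\frac{\|m-p\|^2}{2\tau}\leq D_\tau(m\|p)\leq D(m\|p).
\end{equation}
If $\tau>1$, then also $D_\tau(m\|p)\leq\frac{\tau}{\tau-1}D(p\|m)$.
\end{lemma}

\begin{proposition}[\textbf{Subadditivity under ATE}]\label{prop:sub}
If $P$ satisfies ATE$(\tau)$, then~\eqref{eq:sub} holds.
\end{proposition}
\begin{proof}[Proofs]
See Appendix~\ref{app:sub}.
\end{proof}

\noindent The idea is that the entropy dissipated by the heat-bath dynamics is a sum of two nonnegative terms. ATE controls the first, which produces the factor $e^{t/\tau}$. The second is discarded in the usual passage from ATE to entropy decay~\cite[Proposition~1.1]{cmt}. We keep it, and it pays for the motion of the marginals. The next result shows that this argument loses nothing in the worst case.

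\begin{proposition}[\textbf{Attainment}]\label{prop:attain}
Let $\tau\geq1$ and $\varepsilon>0$. Let $m,p$ be laws on a space $\mathcal Z$ such that $dm/dp$ exists, is positive, and takes finitely many values. For all large $n$, there are a law $P_n$ on $\mathcal Z^n$ and a set $\mathcal B_n\subseteq\mathcal Z^n$ such that:
\begin{itemize}
\item[(a)] $P_n$ satisfies ATE$(\tau)$, and each of its marginals equals $p$;
\item[(b)] $m^{\otimes n}(\mathcal B_n)\to1$, and $P_n\geq e^{-n(D_\tau(m\|p)+\varepsilon)}\,m^{\otimes n}$ as measures on $\mathcal B_n$.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:attain}.
\end{proof}

\subsection{Sufficient-Communication Classification Guarantee}

For each class, define the exponent
\begin{equation}\label{eq:exponent}
\Ex_\gamma(w)\triangleq\inf\Bigl\{\sum_{k=1}^KD_{\tau_\gamma}(m_k\|p_{\gamma,k}):\ m_k\text{ is a law on }S_{\gamma,k},\ \ \sum_{k=1}^Kw_k\bar m_k\leq0\Bigr\}.
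\end{equation}
This convex program involves the joint law of the views only through $\tau_\gamma$ and the local score laws.

\begin{theorem}[\textbf{Classification guarantee}]\label{thm:main}
Under Assumptions~\ref{as:ate} and~\ref{as:bd}, for every probability vector $w$, almost surely,
\begin{equation}\label{eq:main}
\P(\M_w\,|\,\bgamma^*=\gamma,\T)\leq e^{-\Ex_\gamma(w)},\qquad\text{and hence}\qquad
\P(\M_w|\T)\leq\frac12\sum_{\gamma}e^{-\Ex_\gamma(w)}.
\end{equation}
Whenever $\delta_\gamma(w)\geq\delta>0$, the exponent satisfies
\begin{equation}\label{eq:explicit}
\Ex_\gamma(w)\geq\frac{\delta^2}{2\tau_\gamma\min\bigl\{\beta^2\sum_kw_k^2,\ \ \sum_kw_k^2v_{\gamma,k}+\beta\delta w_{\max}\bigr\}}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsubsection{Relation to the earlier bound}
For $w=\pi$, the first entry of the minimum recovers~\eqref{eq:old}. The earlier bound thus corresponds to replacing $D_\tau$ by the left side of~\eqref{eq:sandwich}. The second entry is of Bernstein type and shows that the gain can be arbitrarily large for every $\tau$. For example, if $\pi$ is uniform and $v_{\gamma,k}\leq\beta\delta$, then $\Ex_\gamma(\pi)\geq K\delta/(4\tau_\gamma\beta)$. This is at least $\beta/(2\delta)$ times the exponent in~\eqref{eq:old}.

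\subsubsection{Combination with training guarantees}
If $\min_\gamma\Ex_\gamma(\pi)$ is at least a constant $\Ex_0$ on $\C_\delta$, then the unconditional error is at most $e^{-\Ex_0}+1-\P(\C_\delta)$. Any estimate of $\P(\C_\delta)$, such as~\cite[Proposition~2]{source}, can therefore be used unchanged.

\subsection{Optimality of the Guarantee}

Exponents describe large networks, so we let a given network grow while keeping its composition. Its \emph{$n$-fold replica} contains $n$ copies of each agent $k$. Each copy has feature marginals $P_{\gamma,k}$, classifier $c_k$, and weight $w_k/n$. If the replica uses the combination matrix $A\otimes(\mathbf 1\mathbf 1^\top/n)$, then its Perron weights, and its weights after any $t\geq1$ rounds, have this form. Let $\mathcal P_{\gamma,n}$ be the set of all joint laws of the $nK$ views that have these marginals and satisfy ATE$(\tau_\gamma)$. Let $\M_{\gamma,n}$ be the event that the weighted sum of the $nK$ signed scores is nonpositive.

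\begin{theorem}[\textbf{Exact worst-case exponent}]\label{thm:opt}
Fix $\gamma$, $\tau_\gamma\geq1$, the marginals $P_{\gamma,k}$, bounded classifiers $c_k$, and weights $w$. Suppose that $\sum_kw_k\min S_{\gamma,k}<0$. Then $\Ex_\gamma(w)<\infty$ and
\begin{equation}
\lim_{n\to\infty}-\frac1n\log\sup_{P\in\mathcal P_{\gamma,n}}P(\M_{\gamma,n})=\Ex_\gamma(w).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

\noindent The hypothesis excludes only the case where the aggregate score can never have the strictly wrong sign. The laws constructed in the proof have a simple description. With overwhelming probability the views are independent, but exponentially rare common causes shift many of them at once. These laws are exponentially close to product laws in total variation. Small measured correlations therefore do not justify using the independent exponent.

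We next allow arbitrary decision rules. Define the discounted analogue of the Chernoff information by
\begin{equation}
\mathsf C\triangleq\inf_{\nu_1,\ldots,\nu_K}\ \max_{\gamma}\ \sum_{k=1}^KD_{\tau_\gamma}(\nu_k\|P_{\gamma,k}),
\end{equation}
where $\nu_k$ ranges over the laws on $\H_k$.

\begin{theorem}[\textbf{Minimax optimality of averaging}]\label{thm:minimax}
Suppose that the sets $\H_k$ are finite, that all $P_{\gamma,k}$ have full support, and that $P_{+1,k}\neq P_{-1,k}$ for some $k$.
\begin{itemize}
\item[(a)] There are local classifiers $c_k:\H_k\to[-\beta,\beta]$ such that, for every $n\geq1$ and every pair of laws in $\mathcal P_{+1,n}\times\mathcal P_{-1,n}$, DeGroot averaging with sufficient communication errs with probability at most $e^{-n\mathsf C}$.
\item[(b)] There are pairs of laws in $\mathcal P_{+1,n}\times\mathcal P_{-1,n}$ under which every decision rule errs with probability at least $e^{-n\mathsf C-o(n)}$. This includes rules that see all views and know both joint laws.
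\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

\subsection{Finite-Round and Finite-Precision Communication}\label{sec:limited}

Fix an agent $k$ and a round $t\geq1$, and put $w_\ell=[A^t]_{\ell k}$. With real-valued messages, Theorems~\ref{thm:main} and~\ref{thm:opt} apply directly and give the exact worst-case exponent at that agent. Since $|c_\ell|\leq2\beta$, on $\C_\delta$ we have $\delta_\gamma(w)>\delta-2\beta\sum_\ell|w_\ell-\pi_\ell|$. The right side is at least the residual margin used in~\cite[Theorem~2]{source}, so that theorem follows from~\eqref{eq:explicit}.

In the finite-precision protocol of~\cite{source}, each agent rounds its statistic before every transmission. It uses a grid of spacing $\Delta_b$ on $[-2\beta,2\beta]$ and picks one of the two adjacent levels without bias, using fresh independent randomness. Let $\M^{(b)}_{k,t}$ be the event that the resulting statistic of agent $k$, multiplied by $\bgamma^*$, is nonpositive. Set $V^{\rm q}\triangleq\frac14\Delta_b^2\sum_{r=1}^t\sum_\ell([A^r]_{\ell k})^2$.

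\begin{theorem}[\textbf{Finite-precision classification guarantee}]\label{thm:bits}
Under Assumptions~\ref{as:ate} and~\ref{as:bd}, almost surely $\P(\M_{k,t}^{(b)}|\T)\leq\frac12\sum_\gamma\exp\{-\Ex_\gamma^{(b)}\}$, where
\begin{equation}\label{eq:bits}
\Ex_\gamma^{(b)}\triangleq\inf_{m_\ell\text{ on }S_{\gamma,\ell}}\Bigl\{\sum_\ell D_{\tau_\gamma}(m_\ell\|p_{\gamma,\ell})+\frac{(\sum_\ell w_\ell\bar m_\ell)_+^2}{2V^{\rm q}}\Bigr\}
\ \geq\ \frac{(\delta_\gamma(w))_+^2}{2\bigl[\tau_\gamma\beta^2\sum_\ell w_\ell^2+V^{\rm q}\bigr]}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\noindent The last expression implies the bound of~\cite[Theorem~3]{source}. We do not claim that the quantization term is optimal.

\section{Explicit Evaluation of the Exponent}

We now return to the information used by~\eqref{eq:old}, namely the margin and the score range. Write $d_\tau(x\|p)$ and $d(x\|p)$ for $D_\tau$ and $D$ between Bernoulli laws with means $x$ and $p$. Let $\mu_\emp\triangleq\sum_k\pi_k\mu_{k,\emp}$ and $x_\gamma\triangleq(\beta-\gamma\mu_\emp)/(2\beta)$.

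\begin{corollary}[\textbf{Optimal margin-based guarantee}]\label{cor:margin}
Under Assumptions~\ref{as:ate} and~\ref{as:bd}, for $\delta>0$, on $\C_\delta$,
\begin{equation}\label{eq:margin}
\Ex_\gamma(\pi)\geq\frac1{\pi_{\max}}\,d_{\tau_\gamma}\Bigl(x_\gamma\,\Big\|\,x_\gamma-\frac{\delta}{2\beta}\Bigr).
\end{equation}
For uniform $\pi$ and any fixed $\tau_\gamma,\beta,\delta,\mu_\emp$ with $|\mu_\emp|+\delta<\beta$, no larger class-conditional error exponent per agent can be guaranteed as $K\to\infty$.
\end{corollary}

\begin{proposition}[\textbf{The binary divergence}]\label{prop:binary}
For $0<p<x<1$, we have $d_\tau(x\|p)=\tau\,d(x\|\xi(x))$, where $\xi$ solves
\begin{equation}\label{eq:ode}
\xi'(z)=\Bigl(1-\frac1\tau\Bigr)\xi(z)\bigl(1-\xi(z)\bigr)\frac{\logit z-\logit\xi(z)}{z-\xi(z)},\qquad\xi(p)=p.
\end{equation}
Here $\logit z=\log\frac z{1-z}$, and the quotient is extended by continuity. For $0<a<1$, the function $e_\tau(a)\triangleq d_\tau(\frac12\|\frac{1-a}2)$ satisfies
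\begin{equation}\label{eq:arcsin}
e_1(a)=-\tfrac12\log(1-a^2),\qquad e_\tau(a)\geq\frac{\arcsin^2a}{2\tau},\qquad\lim_{\tau\to\infty}\tau e_\tau(a)=\frac{\arcsin^2a}{2}.
\end{equation}
If $\tau>1$, then $e_\tau(a)\leq\frac{\tau}{\tau-1}\log2$.
\end{proposition}
\begin{proof}[Proofs]
See Appendix~\ref{app:binary}.
\end{proof}

For uniform weights and $\mu_\emp=0$, the optimal exponent is therefore $Ke_\tau(\delta/\beta)$. By~\eqref{eq:arcsin}, it strictly exceeds the exponent $K\delta^2/(2\tau\beta^2)$ of~\eqref{eq:old} for all $\tau\geq1$ and $0<\delta<\beta$. As $\delta\to\beta$, the independent exponent $e_1$ diverges, while $e_\tau$ stays bounded for every $\tau>1$. Hence the cost of dependence cannot be described by dividing the independent exponent by $\tau$, or by any other function of $\tau$.

\section{Concluding Remarks}

We determined the worst-case error exponent of score averaging under approximate tensorization of entropy. For finite feature spaces, we also showed that no fusion rule improves on well-chosen local scores in the minimax sense. Our optimality statements are at exponential order and concern the prediction phase. The classifiers in Theorem~\ref{thm:minimax} depend on the class-conditional marginals and on $\tau_{\pm1}$, and learning them from local data remains open. So does the exact exponent under finite-precision communication.

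\appendices

\section{Discounted Relative Entropy}\label{app:sub}

\subsection{Proof of Proposition~\ref{prop:sub}}

We may assume that $D(\nu\|P)<\infty$. Let $G=d\nu/dP$, $\mathcal L=\sum_k(E_k-\mathrm{Id})$, and $G_t=e^{t\mathcal L}G$. The operator $\mathcal L$ is bounded on $L^1(P)$ and $L^\infty(P)$, and $e^{t\mathcal L}$ is a Markov semigroup that preserves $P$. Let $m_{k,t}$ and $s_{k,t}$ be the $k$th marginals of $G_tP$ and $(E_kG_t)P$. For $\ell\neq k$, the laws $(E_\ell G_t)P$ and $G_tP$ have the same $k$th marginal. Therefore
\[
\dot m_{k,t}=s_{k,t}-m_{k,t},\qquad m_{k,0}=\nu_k.
\]

Suppose first that $G$ is bounded above and away from zero, so that $G_t$ obeys the same bounds. Put $H(t)=P(G_t\log G_t)$. Since $P\bigl((G_t-E_kG_t)\log E_kG_t\bigr)=0$,
\begin{align*}
-H'(t)&=\sum_kP\bigl((G_t-E_kG_t)\log G_t\bigr)\\
&=\sum_kP\Bigl(G_t\log\frac{G_t}{E_kG_t}\Bigr)+\sum_kP\Bigl(E_kG_t\log\frac{E_kG_t}{G_t}\Bigr)
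\ \geq\ \frac{H(t)}\tau+\sum_kD(s_{k,t}\|m_{k,t}).
\end{align*}
We used~\eqref{eq:ate} for the first sum and data processing for the second. Multiplying by $e^{t/\tau}$ and integrating gives $H(t)\leq e^{-t/\tau}H(0)$ and
\begin{equation}\label{eq:dissip}
\sum_k\int_0^\infty e^{t/\tau}D(s_{k,t}\|m_{k,t})\,dt\leq D(\nu\|P).
\end{equation}
By Pinsker's inequality, $G_t\to1$ in $L^1(P)$.

For general $G$, let $G^{(j)}$ be the normalization of $\min\{\max\{G,1/j\},j\}$. Then $G^{(j)}\to G$ in $L^1(P)$, and the entropies converge by dominated convergence. The operators $e^{t\mathcal L}$ and $E_k$ are $L^1$ contractions. Hence the associated paths and controls converge in total variation, uniformly in $t$, and again $G_t\to1$ in $L^1(P)$. Lower semicontinuity of $D$ and Fatou's lemma extend~\eqref{eq:dissip} to $G$. Each control $(s_{k,t})_t$ is thus admissible for $(\nu_k,P_k)$, and~\eqref{eq:sub} follows.\qed

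\subsection{Proof of Lemma~\ref{lem:basic}}

The path $m_t$ depends linearly on $(m,s)$. Mixtures of admissible controls, and their images under a kernel, are therefore admissible for the corresponding pairs of laws. So $D_\tau$ inherits convexity and data processing from $D$.

Write $\chi(t)=D(s_t\|m_t)$ for an admissible control. We have $\|m_T-p\|\leq\int_T^\infty\|s_t-m_t\|\,dt$, so the Pinsker and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:tail}
e^{T/\tau}\|m_T-p\|^2\leq2\tau\int_T^\infty e^{t/\tau}\chi(t)\,dt.
\end{equation}
Taking $T=0$ proves the lower bound in~\eqref{eq:sandwich}. The upper bound is Proposition~\ref{prop:sub} with $K=1$. The control $s_t\equiv p$ has $\chi(t)\leq e^{-t}D(p\|m)$ by convexity, which proves the last claim of the lemma.

It remains to prove $D_1\geq D$. Suppose that the space is finite and that $m,p$ are positive. Then $m_t\geq e^{-t}m$ is positive. For any positive law $q$ and almost every $t$,
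\[
\frac d{dt}D(m_t\|q)=(s_t-m_t)\Bigl(\log\frac{m_t}q\Bigr)=D(s_t\|q)-\chi(t)-D(m_t\|q).
\]
Dropping the first term and integrating yields, for $r\leq r'$,
\begin{equation}\label{eq:drift}
D(m_r\|q)\leq e^{r'-r}D(m_{r'}\|q)+\int_r^{r'}e^{t-r}\chi(t)\,dt.
\end{equation}
Also, $D(m_T\|p)\leq\|m_T-p\|^2/\min_zp(z)$. By~\eqref{eq:tail}, every admissible control of finite cost therefore satisfies
\begin{equation}\label{eq:terminal}
e^{T/\tau}D(m_T\|p)\to0\qquad\text{as }T\to\infty.
\end{equation}
For $\tau=1$, take $q=p$, $r=0$, and $r'\to\infty$ in~\eqref{eq:drift} to obtain $D\leq D_1$. On a general space, $D$ is the supremum of its values over finite partitions. Apply the finite case to such a partition followed by a small amount of uniform noise, use data processing for $D_1$, and let the noise vanish.\qed

\section{Construction of the Extremal Laws}\label{app:attain}

We first give a criterion for a mixture of product laws to satisfy ATE. We then build such a mixture from a nearly optimal control.

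\subsection{A Criterion for Mixtures}

\begin{lemma}[\textbf{Mixtures with rare components}]\label{lem:mix}
Fix $\tau>\tau'>1$, $\kappa>0$, and $J_1,\ldots,J_L>0$. For each $n$, let $R_0,\ldots,R_L$ be product laws on $\mathcal Z^n$. Set $\omega_j=e^{-nJ_j}$ for $j\geq1$ and $\omega_0=1-\sum_{j\geq1}\omega_j$. Suppose that for each $j\geq1$ there is a set $\mathcal A_j$ such that
\begin{equation}\label{eq:mixcond}
R_j(\mathcal A_j)\leq e^{-nJ_j/(\tau'-1)},\qquad
\omega_jR_j\leq2e^{-n\kappa}\,\omega_{j-1}R_{j-1}\ \text{ on }\mathcal A_j^c.
\end{equation}
Then $P=\sum_j\omega_jR_j$ satisfies ATE$(\tau)$ for all large $n$.
\end{lemma}

\begin{proof}
\emph{Elementary estimates.} Let $\varphi(g)=g\log g-g+1$. The ratio
\[
\frac{\varphi(g)}{(g-1)^2}=\int_0^1\frac{1-r}{1+r(g-1)}\,dr
\]
is decreasing in $g$. With $g\vee1=\max\{g,1\}$, we have
\begin{equation}\label{eq:phi}
\frac{(g-1)^2}{2(g\vee1)}\leq\varphi(g)\leq\bigl(1+\log(g\vee1)\bigr)\frac{(g-1)^2}{g\vee1}.
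\end{equation}
For $g>1$, the upper bound reduces to $\log g\leq g-1$. The other cases follow from the integral.

Next, let $R$ be a law, let $\mathcal A$ be a set with $R(\mathcal A)\leq e^{-M}$ for some $M>1$, and let $G$ be positive and bounded. Put $g=R(G)$ and $u=R(G\,|\,\mathcal A^c)$. We claim that
\begin{equation}\label{eq:rare}
\Ent_R(G)\geq(M-1)\frac{(g-u)^2}{g}.
\end{equation}
This is trivial if $a=R(\mathcal A)$ is zero. Otherwise, let $v=R(G\,|\,\mathcal A)/g$. Then $v\leq1/a$ and $a(v-1)=(1-a)(1-u/g)$. Jensen's inequality and the monotonicity of the ratio give
\[
\Ent_R(G)=gR\bigl(\varphi(G/g)\bigr)\geq ga\varphi(v)\geq ga\varphi(1/a)\frac{(v-1)^2}{(1/a-1)^2}
=\Bigl(\log\frac1a-1+a\Bigr)\frac{(g-u)^2}g,
\]
which proves the claim.

\emph{Decomposition of the entropy.} By homogeneity and bounded convergence, it suffices to verify~\eqref{eq:ate} when $G$ is bounded above and away from zero and $P(G)=1$. Put $g_j=R_j(G)\leq1/\omega_j$ and $W=\sum_j\omega_j\Ent_{R_j}(G)$. Then
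\begin{equation}\label{eq:decomp}
H\triangleq\Ent_P(G)=\sum_j\omega_jR_j(\varphi(G))=W+\sum_j\omega_j\varphi(g_j).
\end{equation}
All asymptotic terms below are uniform in $G$.

For $j=0$, apply~\eqref{eq:rare} to the law $\omega$ on $\{0,\ldots,L\}$, the function $j\mapsto g_j$, and the set $\{1,\ldots,L\}$. The entropy of this function is at most $H$, and the mass of this set tends to zero. Hence $\varphi(g_0)\leq(g_0-1)^2\leq o(1)H$.

For $j\geq1$, let $u_j=R_j(G\,|\,\mathcal A_j^c)$. For large $n$ we have $R_j(\mathcal A_j^c)\geq1/2$, so $g_j\geq u_j/2$. By~\eqref{eq:phi}, Jensen's inequality,~\eqref{eq:mixcond}, and~\eqref{eq:decomp},
\[
\omega_j\frac{(u_j-1)^2}{g_j\vee1}\leq4\omega_j\varphi(u_j)\leq8\omega_jR_j\bigl(\varphi(G)\mathsf 1_{\mathcal A_j^c}\bigr)\leq16e^{-n\kappa}H.
\]
Now use $\log(g_j\vee1)\leq nJ_j$ and $(g_j-1)^2\leq(1+\frac1n)(g_j-u_j)^2+(1+n)(u_j-1)^2$ in~\eqref{eq:phi}, and apply~\eqref{eq:rare} with $M=nJ_j/(\tau'-1)$. This gives
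\begin{align*}
\omega_j\varphi(g_j)&\leq(1+nJ_j)\Bigl[\frac{1+1/n}{nJ_j/(\tau'-1)-1}\,\omega_j\Ent_{R_j}(G)+16(1+n)e^{-n\kappa}H\Bigr]\\
&=(\tau'-1+o(1))\,\omega_j\Ent_{R_j}(G)+o(1)H.
\end{align*}
Substituting in~\eqref{eq:decomp}, we get $(1-o(1))H\leq(\tau'+o(1))W$. Thus $H\leq\tau W$ for large $n$.

\emph{Tensorization within the components.} Let $Y_k$ be a version of $E_kG$, computed under $P$, with values between the bounds of $G$. Let $E_k^j$ be the corresponding conditional expectation under $R_j$. Among positive functions $Y$ that do not depend on coordinate $k$, the quantity $R_j(G\log(G/Y)-G+Y)$ is minimized by $Y=E^j_kG$. Since $R_j$ satisfies ATE$(1)$,
\[
W\leq\sum_k\sum_j\omega_jR_j\Bigl(G\log\frac G{Y_k}-G+Y_k\Bigr)=\sum_kP\Bigl(G\log\frac G{E_kG}\Bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:attain}}

For $\tau=1$, take $P_n=p^{\otimes n}$ and use $D_1=D$ and the law of large numbers. Assume now that $\tau>1$, and put $\Lambda=D_\tau(m\|p)+\varepsilon$.

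Partition $\mathcal Z$ into the level sets of $dm/dp$, discarding null sets. We identify a law whose $p$-density is constant on each cell with its vector of cell probabilities. This identification preserves relative entropies and likelihood ratios. By data processing, the vectors $m,p$ have an admissible control of cost less than $\Lambda$. Let $m_t$ be its path and $\chi(t)=D(s_t\|m_t)$.

\emph{Choice of parameters.} By~\eqref{eq:terminal}, we can fix $T>0$ such that $e^{T/\tau}D(m_T\|p)+\int_0^Te^{t/\tau}\chi(t)\,dt<\Lambda$. For an integer $N$ and $\tau'\in(1,\tau)$, set $\eta=T/N$ and $\alpha=(e^\eta-1)/(\eta\tau')$. Then $\alpha\to1/\tau$ as $N\to\infty$ and $\tau'\to\tau$. We may therefore fix $N$ and $\tau'$, and then $\kappa>0$, so that
\begin{equation}\label{eq:budget}
e^{\alpha T}\bigl(D(m_T\|p)+(N+1)\kappa\bigr)+e^\eta\int_0^Te^{\alpha t}\chi(t)\,dt<\Lambda.
\end{equation}

\emph{The components.} We traverse the path backward through the positive laws $x_i=m_{t_i}$, where $t_i=T-i\eta$ for $i=0,\ldots,N$. We maintain a list of pairs, which initially contains only $(p,0)$. At stage $i$, let $(q,J)$ be the last pair in the list and put
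\[
B_i=J+D(x_i\|q)+\kappa>0.
\]
If $D(x_i\|q)\leq B_i/\tau'$, the list is left unchanged. Otherwise, by continuity, there is $\theta\in(0,1)$ for which the law $q'\propto q^{1-\theta}x_i^{\theta}$ satisfies $D(x_i\|q')=B_i/\tau'$. We then append $(q',J')$, where $J'=(1-1/\tau')B_i>0$. In both cases, the last pair $(q,J)$ after stage $i$ satisfies
\begin{equation}\label{eq:invariant}
J+D(x_i\|q)\leq B_i,\qquad D(x_i\|q)\leq B_i/\tau'.
\end{equation}
Combining this with~\eqref{eq:drift} on $[t_{i+1},t_i]$ gives
\[
B_{i+1}\leq\Bigl(1+\frac{e^\eta-1}{\tau'}\Bigr)B_i+e^\eta\int_{t_{i+1}}^{t_i}\chi(t)\,dt+\kappa.
\]
The factor multiplying $B_i$ is at most $e^{\alpha\eta}$, and $B_0=D(m_T\|p)+\kappa$. Iterating shows that $B_N$ is at most the left side of~\eqref{eq:budget}. Write the final list as $(q_0,J_0)=(p,0),(q_1,J_1),\ldots,(q_L,J_L)$. Since $x_N=m$, we obtain from~\eqref{eq:invariant} that
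\begin{equation}\label{eq:final}
J_L+D(m\|q_L)<\Lambda.
\end{equation}

\emph{The exceptional sets.} Suppose that $(q_j,J_j)$ was appended at stage $i$, and write $x=x_i$. By construction,
\[
D(x\|q_j)=\frac{J_j}{\tau'-1},\qquad
y\triangleq x\Bigl(\log\frac{q_j}{q_{j-1}}\Bigr)=D(x\|q_{j-1})-D(x\|q_j)=J_j-J_{j-1}-\kappa.
\]
Let $\mathcal A_j=\{z\in\mathcal Z^n:\sum_{k=1}^n\log\frac{q_j}{q_{j-1}}(z_k)\geq ny\}$. On its complement,
\begin{equation}\label{eq:dom}
e^{-nJ_j}q_j^{\otimes n}\leq e^{-n\kappa}e^{-nJ_{j-1}}q_{j-1}^{\otimes n}.
\end{equation}
The function $\log(x/q_j)$ equals $\frac{1-\theta}\theta\log(q_j/q_{j-1})$ plus a constant. On $\mathcal A_j$, we therefore have $\sum_k\log\frac x{q_j}(z_k)\geq nD(x\|q_j)$. It follows that
\begin{equation}\label{eq:small}
q_j^{\otimes n}(\mathcal A_j)\leq e^{-nD(x\|q_j)}=e^{-nJ_j/(\tau'-1)}.
\end{equation}

\emph{The mixture.} With $\omega_j$ as in Lemma~\ref{lem:mix}, define
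\[
\tilde p_n=\frac1{\omega_0}\Bigl(p-\sum_{j\geq1}\omega_jq_j\Bigr),\qquad
P_n=\omega_0\,\tilde p_n^{\otimes n}+\sum_{j\geq1}\omega_j\,q_j^{\otimes n}.
\]
The ratio $\tilde p_n/p$ tends to one exponentially fast. For large $n$, then, $\tilde p_n$ is a law and $\omega_0\tilde p_n^{\otimes n}\geq\frac12p^{\otimes n}$. Every marginal of $P_n$ is exactly $p$. If $L=0$, then $P_n$ is a product law. Otherwise,~\eqref{eq:dom} and~\eqref{eq:small} verify~\eqref{eq:mixcond}, and Lemma~\ref{lem:mix} proves~(a).

Finally, $P_n\geq\frac12e^{-nJ_L}q_L^{\otimes n}$. Under $m^{\otimes n}$, the average $\frac1n\sum_k\log\frac m{q_L}(z_k)$ tends to $D(m\|q_L)$ in probability. Together with~\eqref{eq:final}, this proves~(b).\qed

\section{Classification Guarantees}\label{app:main}

Throughout this appendix, we fix the training outcome and the class $\gamma$, and drop $\gamma$ from $\tau_\gamma$, $p_{\gamma,k}$, and $v_{\gamma,k}$.

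\subsection{Proof of Theorem~\ref{thm:main}}

\emph{The error bound.} Let $\mathcal A=\{h:\gamma\sum_kw_kc_k(h_k)\leq0\}$, and assume that $P_\gamma(\mathcal A)>0$. Let $\nu=P_\gamma(\cdot\,|\,\mathcal A)$, and let $m_k$ be the law of $\gamma c_k(h_k)$ under $\nu$. These laws are feasible in~\eqref{eq:exponent}. Proposition~\ref{prop:sub} and data processing give
\begin{equation}\label{eq:cond}
-\log P_\gamma(\mathcal A)=D(\nu\|P_\gamma)\geq\sum_kD_\tau(\nu_k\|P_{\gamma,k})\geq\sum_kD_\tau(m_k\|p_k)\geq\Ex_\gamma(w).
\end{equation}

\emph{The range-based estimate.} Any laws $m_k$ on $S_{\gamma,k}$ satisfy $|\bar p_k-\bar m_k|\leq\beta\|m_k-p_k\|$. By~\eqref{eq:sandwich} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:pins}
\sum_kD_\tau(m_k\|p_k)\geq\frac{\bigl(\delta_\gamma(w)-\sum_kw_k\bar m_k\bigr)^2}{2\tau\beta^2\sum_kw_k^2}.
\end{equation}
This gives the first entry in~\eqref{eq:explicit}.

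\emph{The variance-based estimate.} We claim that if $p(u)=0$ and $|u|\leq b<2/\tau$, then
\begin{equation}\label{eq:dual}
D_\tau(m\|p)\geq m(u)-\frac{\tau\,p(u^2)}{2-\tau b}.
\end{equation}
Let $\psi(x)=e^{-x}-1+x$. Define $u_t$ pointwise by $\dot u_t=e^{t/\tau}\psi(e^{-t/\tau}u_t)$ and $u_0=u$. The solution is nondecreasing and does not change sign. Where $u\geq0$, we have $\dot u_t\leq e^{-t/\tau}u_t^2/2$, which gives $u_t\leq u/(1-\tau u/2)$. Where $u<0$, we have $|u_t|\leq|u|$, and the bound $\psi(x)\leq x^2/(2-2|x|/3)$ for $|x|<3$ gives $\dot u_t\leq e^{-t/\tau}u^2/(2-\tau b)$. In both cases the solution exists for all $t$, and
\[
u\leq u_t\leq u+\frac{\tau u^2}{2-\tau b}.
\]
For bounded $g$, the variational formula for relative entropy gives
\[
D(s\|m)\geq-s(g)-m(e^{-g}-1)=-(s-m)(g)-m(\psi(g)).
\]
Along an admissible control, the choice $g=e^{-t/\tau}u_t$ shows that $e^{t/\tau}D(s_t\|m_t)\geq-\frac d{dt}m_t(u_t)$ almost everywhere. The cost is thus at least $m(u)-m_T(u_T)$ for every $T$. Using the upper bound on $u_T$ and letting $T\to\infty$ proves~\eqref{eq:dual}.

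Let $V=\sum_kw_k^2v_k$. If $V=0$, then~\eqref{eq:exponent} has no feasible point. Otherwise, set $\theta=\delta/[\tau(V+\beta\delta w_{\max})]$. For feasible $m_k$, apply~\eqref{eq:dual} with $u(y)=\theta w_k(\bar p_k-y)$ and $b=2\theta\beta w_{\max}<2/\tau$. Summing over $k$ gives
\[
\sum_kD_\tau(m_k\|p_k)\geq\theta\delta-\frac{\tau\theta^2V}{2(1-\tau\theta\beta w_{\max})}=\frac{\theta\delta}2,
\]
which is the second entry in~\eqref{eq:explicit}.\qed

\subsection{Proof of Theorem~\ref{thm:bits}}

The quantized statistic equals $\sum_\ell w_\ell c_\ell(\h^*_\ell)+Z$. Here $Z=\sum_{r=1}^t\sum_\ell[A^r]_{\ell k}\,\epsilon_{\ell,t-r}$, and $\epsilon_{\ell,i}$ is the rounding error of agent $\ell$ in round $i$. Given $\h^*$ and all earlier draws, each error is centered and lies in an interval of length $\Delta_b$. As in~\cite{source}, repeated use of Hoeffding's lemma gives $\E[e^{\theta Z}|\h^*]\leq e^{\theta^2V^{\rm q}/2}$ for all real $\theta$.

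Assume that the error event has positive probability, and let $\nu$ be the law of $(\h^*,Z)$ conditioned on it. Let $m_\ell$ be the signed score laws under $\nu$, and put $y=\sum_\ell w_\ell\bar m_\ell$. Then $y\leq-\nu(\gamma Z)$. By the chain rule, the negative logarithm of the error probability equals $D(\nu_{\h}\|P_\gamma)+I$, where $I$ is the conditional relative entropy of $Z$ given $\h^*$. The first term is at least $\sum_\ell D_\tau(m_\ell\|p_\ell)$, as in~\eqref{eq:cond}. The variational formula gives $I\geq\sup_{\theta\geq0}(\theta y-\theta^2V^{\rm q}/2)=y_+^2/(2V^{\rm q})$. This proves the error bound. The inequality in~\eqref{eq:bits} follows by inserting~\eqref{eq:pins} and minimizing over $y\in\mathbb R$.\qed

\section{Optimality}\label{app:opt}

\subsection{Proof of Theorem~\ref{thm:opt}}

Average the laws in~\eqref{eq:exponent} over the copies of each agent. By convexity, the exponent of the replica is at least $n\Ex_\gamma(w)$. Theorem~\ref{thm:main} then gives $P(\M_{\gamma,n})\leq e^{-n\Ex_\gamma(w)}$ for all $P\in\mathcal P_{\gamma,n}$.

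For the converse, let $m_k^\circ$ be $p_{\gamma,k}$ conditioned on a small neighborhood of $\min S_{\gamma,k}$. Then $\sum_kw_k\bar m_k^\circ<0$ and $D(m_k^\circ\|p_{\gamma,k})<\infty$, so $\Ex_\gamma(w)<\infty$. Fix $\varepsilon>0$. Take a nearly optimal point of~\eqref{eq:exponent}, mix in a little of $(m_k^\circ)$, and then mix in a still smaller amount of $(p_{\gamma,k})$. By convexity, we obtain laws $m_k$, each dominating a positive multiple of $p_{\gamma,k}$, such that
\[
\sum_kw_k\bar m_k=-2\zeta<0,\qquad\sum_kD_{\tau_\gamma}(m_k\|p_{\gamma,k})\leq\Ex_\gamma(w)+\varepsilon.
\]

Partition $S_{\gamma,k}$ into the Voronoi cells of a finite $\zeta/2$-net. Each cell has diameter at most $\zeta$. It also has positive $p_{\gamma,k}$-mass, because it contains a relative neighborhood of a point of the support. Consider the kernel that maps a point $y$ to the law $P_{\gamma,k}$ conditioned on $\gamma c_k$ lying in the cell of $y$. It sends $p_{\gamma,k}$ to $P_{\gamma,k}$. It sends $m_k$ to a law $\nu_k$ whose density with respect to $P_{\gamma,k}$ is positive and takes finitely many values. Moreover,
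\[
D_{\tau_\gamma}(\nu_k\|P_{\gamma,k})\leq D_{\tau_\gamma}(m_k\|p_{\gamma,k}),\qquad\sum_kw_k\nu_k(\gamma c_k)\leq-\zeta.
\]

Apply Proposition~\ref{prop:attain} to each pair $(\nu_k,P_{\gamma,k})$, and let $P\in\mathcal P_{\gamma,n}$ be the product of the resulting $K$ laws. Under $\bigotimes_k\nu_k^{\otimes n}$, both $\M_{\gamma,n}$ and the product of the sets $\mathcal B_n$ have probability tending to one. Hence
\[
P(\M_{\gamma,n})\geq(1-o(1))\exp\{-n(\Ex_\gamma(w)+(K+1)\varepsilon)\}.
\]
Since $\varepsilon$ is arbitrary, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

Let $\Pi$ be the product of the probability simplices on the sets $\H_k$. For $\nu\in\Pi$, put $F_\gamma(\nu)=\sum_kD_{\tau_\gamma}(\nu_k\|P_{\gamma,k})$, and let $o_\gamma=(P_{\gamma,k})_k\in\Pi$. By Lemma~\ref{lem:basic}, each $F_\gamma$ is finite and convex, and $0<\mathsf C<\infty$.

(a) The sets $U_\gamma=\{F_\gamma<\mathsf C\}$ are convex and disjoint. By~\eqref{eq:sandwich}, $U_\gamma$ contains a neighborhood of $o_\gamma$ in the affine hull of $\Pi$. The separation theorem yields a nonconstant affine function $\Psi$ on this hull with $\gamma\Psi\geq0$ on $U_\gamma$ for both $\gamma$. Since $o_{-\gamma}$ is interior to $U_{-\gamma}$, we have $\gamma\Psi(o_{-\gamma})<0$. Suppose that some $\nu\in U_\gamma$ had $\Psi(\nu)=0$. A small step from $\nu$ toward $o_{-\gamma}$ would stay in $U_\gamma$, because $F_\gamma$ is finite and convex, and it would make $\gamma\Psi$ negative. This is impossible. Hence
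\begin{equation}\label{eq:sep}
\gamma\Psi(\nu)\leq0\quad\Longrightarrow\quad F_\gamma(\nu)\geq\mathsf C.
\end{equation}

As $\pi_k>0$, after a positive rescaling we can write $\Psi(\nu)=\sum_k\pi_k\nu_k(c_k)$ with $|c_k|\leq\beta$. Use these classifiers, and take $P\in\mathcal P_{\gamma,n}$ with $P(\M_{\gamma,n})>0$. Let $\nu_k$ be the marginal of $P(\cdot\,|\,\M_{\gamma,n})$ averaged over the copies of agent $k$. Then $\gamma\Psi(\nu)\leq0$. Proposition~\ref{prop:sub}, convexity, and~\eqref{eq:sep} give $-\log P(\M_{\gamma,n})\geq nF_\gamma(\nu)\geq n\mathsf C$.

(b) Fix $\varepsilon>0$. By convexity, there is $\nu\in\Pi$ with full support and $\max_\gamma F_\gamma(\nu)\leq\mathsf C+\varepsilon$. Apply Proposition~\ref{prop:attain} to all $2K$ pairs $(\nu_k,P_{\gamma,k})$ and take products over $k$. Both resulting laws dominate $e^{-n(\mathsf C+(K+1)\varepsilon)}\bigotimes_k\nu_k^{\otimes n}$ on a common set whose probability under $\bigotimes_k\nu_k^{\otimes n}$ tends to one. At each observation, the probabilities that a rule errs under the two labels sum to one. Its error probability is therefore at least $(\frac12-o(1))e^{-n(\mathsf C+(K+1)\varepsilon)}$. Letting $\varepsilon$ tend to zero slowly with $n$ completes the proof.\qed

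\section{Explicit Evaluation}\label{app:binary}

\subsection{Proof of Corollary~\ref{cor:margin}}

Map the signed score $y$ of agent $k$ to a Bernoulli variable with mean $(\beta-\gamma\mu_{k,\emp}-y)/(2\beta)\in[0,1]$. Let $x'$ and $p'$ be the $\pi$-weighted Bernoulli means obtained from feasible laws $m_k$ and from the laws $p_{\gamma,k}$. Then $x'\geq x_\gamma$, and $p'<x_\gamma-\delta/(2\beta)$ on $\C_\delta$. Data processing and joint convexity give
\[
\pi_{\max}\sum_kD_{\tau_\gamma}(m_k\|p_{\gamma,k})\geq\sum_k\pi_kD_{\tau_\gamma}(m_k\|p_{\gamma,k})\geq d_{\tau_\gamma}(x'\|p').
\]
The function $d_\tau$ is convex, nonnegative, and zero on the diagonal. It therefore does not increase when either argument moves toward the other. This proves~\eqref{eq:margin}.

For optimality, take $\H_k=\{\pm1\}$ and $c_k(h)=\beta h-\mu_\emp$. Under class $\gamma$, let each view equal $-\gamma$ with probability $p_\gamma\in(0,x_\gamma-\delta/(2\beta))$. Then the margin condition holds. Theorem~\ref{thm:opt}, applied to replicas of one such agent, gives the worst-case exponent $d_{\tau_\gamma}(x_\gamma\|p_\gamma)$ per agent. This function of $p_\gamma$ is finite and convex on $(0,1)$, hence continuous. Let $p_\gamma$ increase to $x_\gamma-\delta/(2\beta)$.\qed

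\subsection{Proof of Proposition~\ref{prop:binary}}

\emph{The differential equation.} The right side of~\eqref{eq:ode} is a smooth nonnegative function of $(z,\xi)\in(0,1)^2$, and it equals $1-1/\tau<1$ on the diagonal. Hence $p\leq\xi(z)<z$ for $z>p$, and $z<\xi(z)\leq p$ for $z<p$. In particular, the solution exists on $(0,1)$. Put $I(z)=\tau d(z\|\xi(z))$. Differentiating and using~\eqref{eq:ode} gives
\[
I'(z)=\logit z-\logit\xi(z),
\]
and so $I(z)=O((z-p)^2)$ near $p$. The identity $d(s\|\xi)=d(s\|z)+d(z\|\xi)+(s-z)(\logit z-\logit\xi)$ shows that, along any path with $m_0=x$,
\[
\frac d{dt}\bigl[e^{t/\tau}I(m_t)\bigr]+e^{t/\tau}d(s_t\|m_t)=e^{t/\tau}d\bigl(s_t\|\xi(m_t)\bigr)\geq0.
\]
For an admissible control of finite cost,~\eqref{eq:tail} gives $e^{T/\tau}I(m_T)\to0$, so the cost is at least $I(x)$. The feedback control $s_t=\xi(m_t)$ makes $m_t$ decrease to $p$ and makes the right side vanish. Its cost is at most $I(x)$, because $I\geq0$. Thus $d_\tau(x\|p)=I(x)$.

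\emph{The estimates.} The formula for $e_1$ and the upper bound for $\tau>1$ follow from Lemma~\ref{lem:basic} and $d(p\|\frac12)\leq\log2$. Now let $p=(1-a)/2<z\leq1/2$. Apply Taylor's theorem to $\theta\mapsto\log(1+e^\theta)$, whose second derivative is at most $z(1-z)$ between $\logit\xi(z)$ and $\logit z$. This gives $d(z\|\xi(z))\leq z(1-z)I'(z)^2/2$. Equivalently,
\[
\bigl(\sqrt I\bigr)'(z)\geq\frac1{\sqrt{2\tau z(1-z)}}.
\]
Integrating from $p$ to $1/2$ yields $e_\tau(a)\geq\arcsin^2a/(2\tau)$.

For the limit, consider the path $m_t=(1-\sin\theta_t)/2$ with $\theta_t=(1-e^{-t/\tau})\arcsin a$. For large $\tau$, the control $s_t=m_t+\dot m_t$ lies in $(0,1)$ and is admissible. Uniformly in $t$, it satisfies $d(s_t\|m_t)=(1+O(1/\tau))\dot\theta_t^2/2$. Its cost is therefore $(1+O(1/\tau))\arcsin^2a/(2\tau)$.\qed

\begin{thebibliography}{99}

\bibitem{source} P.~Hu, M.~Kayaalp, and A.~H. Sayed, ``Test-time collaborative classification over multi-agent networks,'' arXiv:2608.24787, 2026.

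\bibitem{degroot} M.~H. DeGroot, ``Reaching a consensus,'' \emph{J. Amer. Statist. Assoc.}, vol.~69, 1974.

\bibitem{bordignon} V.~Bordignon, S.~Vlaski, V.~Matta, and A.~H. Sayed, ``Learning from heterogeneous data based on social interactions over graphs,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.

\bibitem{hu} P.~Hu, V.~Bordignon, M.~Kayaalp, and A.~H. Sayed, ``Non-asymptotic performance of social machine learning under limited data,'' \emph{Signal Processing}, 2025; arXiv:2306.09397.

\bibitem{chernoff} H.~Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \emph{Ann. Math. Statist.}, vol.~23, 1952.

\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.

\bibitem{csiszar} I.~Csisz\'ar, ``Sanov property, generalized $I$-projection and a conditional limit theorem,'' \emph{Ann. Probab.}, vol.~12, 1984.

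\bibitem{huber} P.~J. Huber, ``A robust version of the probability ratio test,'' \emph{Ann. Math. Statist.}, vol.~36, 1965.

\bibitem{cmt} P.~Caputo, G.~Menz, and P.~Tetali, ``Approximate tensorization of entropy at high temperature,'' \emph{Ann. Fac. Sci. Toulouse Math.}, vol.~24, pp.~691--716, 2015.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{gss} F.~G\"otze, H.~Sambale, and A.~Sinulis, ``Higher order concentration for functions of weakly dependent random variables,'' \emph{Electron. J. Probab.}, vol.~24, no.~85, 2019.

\bibitem{ss} H.~Sambale and A.~Sinulis, ``Modified log-Sobolev inequalities and two-level concentration,'' arXiv:1905.06137, 2019.

\bibitem{roth} V.~Roth, ``On McDiarmid's inequality under dependence via approximate tensorization of entropy,'' preprint, 2026.

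\bibitem{cce} E.~A. Carlen and D.~Cordero-Erausquin, ``Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities,'' \emph{Geom. Funct. Anal.}, vol.~19, 2009.

\bibitem{anari} N.~Anari, V.~Jain, F.~Koehler, H.~T. Pham, and T.-D. Vuong, ``Universality of spectral independence with applications to fast mixing in spin glasses,'' arXiv:2307.10466, 2023.

\bibitem{ov} F.~Otto and C.~Villani, ``Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality,'' \emph{J. Funct. Anal.}, vol.~173, 2000.

\bibitem{marton} K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, 1986.

\bibitem{bb} R.~Bauerschmidt and T.~Bodineau, ``A very simple proof of the LSI for high temperature spin systems,'' \emph{J. Funct. Anal.}, vol.~276, 2019.

\bibitem{ce} Y.~Chen and R.~Eldan, ``Localization schemes: A framework for proving mixing bounds for Markov chains,'' in \emph{Proc. IEEE FOCS}, 2022.

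\end{thebibliography}

\end{document}
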